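# A Square-Root KL Bound for Efficiently Learned Fourier Features on Smooth Inputs, under Lattice Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayesian guarantees for kernels learned from Fourier features become vacuous once the KL divergence between posterior and prior reaches the sample size $n$. We show that a limit on running time pushes this barrier much further. We assume a smooth input distribution on $\mathbb R^d$, a prior with a finite moment of order $1/2$, and the hardness of Learning With Errors (LWE) with subexponential modulus. The labels are arbitrary. For every posterior that can be sampled in polynomial time, the KL term can then be replaced by $d+\sqrt{d\,\mathrm{KL}}$, up to a factor $n^\varepsilon$ and a moment term of the prior. In fixed dimension, efficient learners therefore generalize up to $\mathrm{KL}=n^{2-\varepsilon}$. Under a quantitative form of the assumption, running time $T$ gives the term $d+\sqrt{d\,\mathrm{KL}\log T}$. We prove a companion bound for the final predictor. Conversely, and without any hardness assumption, a posterior built by lattice reduction fits random labels essentially as soon as these bounds and the classical one permit it.

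## 1 INTRODUCTION

A shift-invariant kernel is an average of cosines over a distribution of frequencies (Rahimi and Recht, 2007), and this distribution can be fitted to data (Sinha and Duchi, 2016). Letarte, Morvant and Germain (2019) treat the initial distribution $p$ as a prior and the fitted one $q$ as a posterior. Using PAC-Bayesian theory (McAllester, 1999; Lever et al., 2013), they bound the generalization gap of the learned kernel by a term of order $\sqrt{\mathrm{KL}(q\|p)/n}$.

Some price of this kind is needed, because a single sinusoid has infinite VC dimension (Vapnik, 1998). If the coordinates of the frequencies are at most $2^b$, covering arguments give a gap of order $\sqrt{db/n}$, and uniform convergence fails beyond this range (Csörgő and Totik, 1983; Sriperumbudur and Szabó, 2015). Both bounds protect against every frequency that fits the sample by accident. A learner, however, has to *find* such a frequency, which is a problem of simultaneous Diophantine approximation.

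We turn the difficulty of that search into a generalization bound. Suppose that the inputs are smooth and that LWE is hard, in the senses of Section 2. Every posterior that can be sampled in time $T$ then satisfies, with high probability,

$$
\big|\mathcal L_{\mathcal D}(k_q)-\widehat{\mathcal L}_S(k_q)\big|\ \le\ n^{\varepsilon}\sqrt{\frac{d+\sqrt{d\,(\mathrm{KL}(q\|p)+M_p)\log T}}{n}},
$$

where $M_p$ is a log-moment of the prior. Nothing is assumed about how the learner works.

In fixed dimension, the admissible KL budget thus grows from about $n$ to about $n^2/\log T$. We show that this threshold is attained for the Laplace kernel prior, at every running time between polynomial and exponential. The gain over covering bounds concerns very high frequencies, with $b$ at least a small power of $n$. Heavy-tailed priors and very narrow kernels make such frequencies available at moderate KL cost.

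Song et al. (2021) connected periodic neurons to lattices, proving that a planted frequency is hard to learn under noise. Vafa and Vaikuntanathan (2025) derived from lattice assumptions the hardness of solving random perceptron and number partitioning instances. Bogdanov et al. (2025) used hardness to protect random projections from efficient adversaries, and Garg et al. (2022) constructed tasks on which efficient learners need more parameters. To our knowledge, no earlier result reduces the complexity term of a PAC-Bayesian bound for all learners of a given running time.

Section 2 gives the setting. Section 3 shows that smooth data can be exchanged for data with arithmetic structure, and Section 4 derives the bounds from this. Section 5 presents the overfitting algorithm and a consequence for the pseudo-posterior.

## 2 FOURIER FEATURES AND BOUNDED LEARNERS

**Kernel alignment.** Let $S=\{(x_i,y_i)\}_{i=1}^n\sim\mathcal D^n$, where $n\ge2$ and $\mathcal D$ is a distribution on $\mathbb R^d\times\{-1,1\}$. We write $\log$ for the binary logarithm. A distribution $q$ on $\mathbb R^d$ defines the kernel $k_q(x-x')=\mathbb E_{\omega\sim q}\cos(\omega\cdot(x-x'))$.

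The alignment loss $\mathcal L_{\mathcal D}(k_q)$ is the mean of $\frac12(1-yy'k_q(x-x'))$ over two independent examples. Its empirical version $\widehat{\mathcal L}_S(k_q)$ averages over distinct pairs in $S$. Put

$$F(\omega)=\mathbb E\,ye^{\mathrm i\omega\cdot x},\qquad \widehat F(\omega)=\frac1n\sum_i y_ie^{\mathrm i\omega\cdot x_i}.$$

Expanding the squares gives $\mathcal L_{\mathcal D}(k_q)=\frac12(1-\mathbb E_q|F|^2)$ and $\widehat{\mathcal L}_S(k_q)=\frac n{2(n-1)}(1-\mathbb E_q|\widehat F|^2)$. Hence

$$\big|\mathcal L_{\mathcal D}(k_q)-\widehat{\mathcal L}_S(k_q)\big|\le \mathbb E_q|\widehat F-F|+\tfrac1n.\tag{1}$$

**Predictors.** For positive integers $B$ and $b$, let $\mathcal F(B,b)$ consist of the finite sums

$$f(x)=\sum_j\alpha_j\cos(\omega_j\cdot x)+\beta_j\sin(\omega_j\cdot x),\qquad \sum_j\sqrt{\alpha_j^2+\beta_j^2}\le B,\quad\|\omega_j\|_\infty\le2^b.$$

Write $b(f)$ for the least admissible $b\ge1$, and define $b(\omega)$ likewise. A linear predictor of Euclidean norm $B$ on any number of normalized Fourier features has this form. So does a landmarks-based predictor of Letarte et al. whose weights have $\ell_1$ norm $B$.

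Fix a 1-Lipschitz function $\varphi$ computable in polynomial time, such as the hinge, ramp or logistic loss. The risk is $R_{\mathcal D}(f)=\mathbb E\,\varphi(yf(x))$, with empirical version $\widehat R_S(f)$.

**Smooth inputs.** Let $N\ge2$ be a power of two. We call $\mathcal D$ *$N$-smooth* if its input density is at most $Nh$, for some probability density $h$ that is supported on $[-N,N)^d$ and constant on each cube $(z+[0,1)^d)/N$, $z\in\mathbb Z^d$.

This includes every density on the unit cube that is bounded by $N$. For $N\ge4$, it also includes every density on the unit cube whose logarithm is $(N/\sqrt d)$-Lipschitz. The labels are unrestricted, and $\mathcal D$ need not be computable.

**Running time.** A *learner of size $T$* is a randomized Boolean circuit with at most $T$ gates. It reads the labels and the leading $T$ binary digits of each input coordinate, and it writes numbers in fixed-point notation. We always take $T\ge n$. Algorithms are covered by the usual simulation by circuits.

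A *posterior rule* $S\mapsto q_S$ has size $T$ if such a circuit, on every $S$, outputs a vector $\tilde\omega$ that can be coupled with $\omega\sim q_S$ so that $\|\tilde\omega-\omega\|_\infty\le2^{-n}$ with probability at least $1-1/n$.

**Learning With Errors.** Let $A$ be uniform in $\{0,\dots,2^\ell-1\}^{r\times\kappa}$. Let $s\in\mathbb Z^\kappa$ and $e\in\mathbb Z^r$ have independent entries from the discrete Gaussian of width $\kappa$, restricted to $[-\kappa^2,\kappa^2]$. The problem $\mathrm{LWE}(\kappa,\ell,r)$ is to distinguish $(A,\,As+e\bmod2^\ell)$ from $(A,w)$ with $w$ uniform. This is the problem of Regev (2009), in the short-secret form of Applebaum et al. (2009). The *advantage* of a circuit is the difference between its two acceptance probabilities.

**Assumption P.** For all $\varepsilon,c>0$ and all large enough $\kappa$, if $\ell\le\kappa^{1-\varepsilon}$, then no circuit of size $\kappa^c$ has advantage $\kappa^{-c}$, for any $r$.

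**Assumption Q.** For all $\varepsilon>0$ and all large enough $\kappa$, if $\tau\ge1$ and $\ell\tau\le\kappa^{1-\varepsilon}$, then no circuit of size $2^\tau$ has advantage $2^{-\tau}$, for any $r$.

Assumption P is the usual polynomial hardness of LWE with subexponential modulus, against circuits. It is supported by quantum reductions from worst-case lattice problems (Regev, 2009; Peikert et al., 2017). The stronger Assumption Q says that the known trade-off of lattice reduction is essentially optimal. We need it only for learners of superpolynomial size.

## 3 SMOOTH DATA AS AN ARITHMETIC PROGRESSION

Call a distribution *$(m,H,\varrho)$-arithmetic* if there is a matrix $\Gamma\in\mathbb R^{d\times m}$ such that the input is almost surely within $\ell_\infty$ distance $\varrho$ of

$$\{\Gamma a:\ a\in\mathbb Z^m,\ \|a\|_\infty\le H\}.$$

On this set, a frequency acts only through the $m$ angles $\Gamma^{\top}\omega\bmod 2\pi$, however large it is. This yields the following lemma, proved in the supplementary material. Define

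$$U(m,H,\delta)=14\sqrt{\frac{m\ln(mHn)+\ln(2/\delta)}n}.$$

**Lemma 1.** *Let $\mathcal P$ be $(m,H,2^{-b}/(dn))$-arithmetic. With probability at least $1-\delta$ over $S\sim\mathcal P^n$, every $f\in\mathcal F(B,b)$ satisfies $|R_{\mathcal P}(f)-\widehat R_S(f)|\le B\,U(m,H,\delta)$.*

A smooth distribution is statistically far from arithmetic at small $m$, $H$ and $\varrho$. The next lemma shows that detecting this is as hard as LWE.

The strategy is that of lossy modes in cryptography (Peikert and Waters, 2008). The treatment of digits and carries is related to the link between subset sum and LWE in Lyubashevsky et al. (2010). Step 2 is the regularity argument of Trevisan et al. (2009), used to simulate auxiliary information as in Jetchev and Pietrzak (2014).

**Lemma 2.** *Let $\mathcal D$ be $N$-smooth, let $\kappa,\ell,J$ be positive integers, and set*

$$r=dJ,\qquad m=d+\kappa+2r,\qquad H=\max(N^2,\kappa^3).\tag{2}$$

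*Let $\mathcal T$ be a randomized circuit of size $T$ on $n$ examples. Suppose that it accepts a sample from any $(m,H,2^{-\ell J})$-arithmetic distribution with probability at most $p_0$, and a sample from $\mathcal D$ with probability at least $p_0+3\eta$, where $\eta>0$. Then a circuit of size $\mathrm{poly}(T,n,N,m,\ell,1/\eta)$ has advantage at least $\eta^2/(3Nn)$ on $\mathrm{LWE}(\kappa,\ell,r)$.*

*Proof.* **Step 1: rejection sampling.** Let $\mathcal R$ draw $x\sim h$ and an independent uniform label. The density of $\mathcal D$ with respect to $\mathcal R$ is $2Ng$ for some function $g$ with values in $[0,1]$.

Draw $n'=\lceil2Nn/\eta\rceil$ examples from $\mathcal R$, and flag each independently with probability $g(x,y)$. Let $\mathcal T'$ run $\mathcal T$ on the first $n$ flagged examples, rejecting if there are fewer than $n$.

In an infinite stream, the flagged examples are i.i.d. from $\mathcal D$, and the $n$-th flag arrives at mean time $2Nn$. By Markov's inequality, $\mathcal T'$ accepts with probability at least $p_0+2\eta$.

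**Step 2: making the flags computable.** Let $\mathcal C$ contain the Boolean functions of one example that arise from $\mathcal T'$ by fixing the other examples, all the flags and the random bits. Choose a power of two $\zeta\in[\eta/(4n'),\eta/(2n')]$ and start from $\tilde g=0$.

While some $\psi\in\mathcal C$ and sign $\sigma$ satisfy $\sigma\,\mathbb E_{\mathcal R}[\psi(g-\tilde g)]>\zeta$, replace $\tilde g$ by $\tilde g+\sigma\zeta\psi$, clipped to $[0,1]$. Each update decreases $\mathbb E_{\mathcal R}(g-\tilde g)^2$ by at least $2\zeta^2-\zeta^2$, so there are at most $\zeta^{-2}$ updates. The final $\tilde g$ takes values in $\zeta\mathbb Z$, has a circuit of polynomial size, and satisfies

$$|\mathbb E_{\mathcal R}[\psi(g-\tilde g)]|\le\zeta\qquad\text{for all }\psi\in\mathcal C.$$

Switch the flags from $g$ to $\tilde g$, one position at a time. A switch changes the acceptance probability by an average of terms $\mathbb E_{\mathcal R}[(\psi_1-\psi_0)(g-\tilde g)]$, where $\psi_0,\psi_1\in\mathcal C$ correspond to the two values of that flag. The total change is at most $2n'\zeta\le\eta$. With flags drawn from $\tilde g$, the acceptance probability is therefore at least $p_0+\eta$.

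**Step 3: replacing the middle digits.** Under $h$, the coordinates of $x$ can be written

$$x^{(j)}=\frac1N\Big(z_j+\sum_{t=1}^Jw_{j,t}2^{-\ell t}+2^{-\ell J}v_j\Big).\tag{3}$$

Here $z,w,v$ are independent, $z\in\mathbb Z^d$ satisfies $\|z\|_\infty\le N^2$, $w$ is uniform in $\{0,\dots,2^\ell-1\}^r$, and $v$ is uniform in $[0,1)^d$.

Now draw a single matrix $A$. In every example, replace $w$ by $As+e\bmod2^\ell$, with fresh $s$ and $e$. Then

$$w=As+e-2^\ell u,\qquad u\in\mathbb Z^r,\quad\|u\|_\infty\le\kappa^3.$$

Substitute this in (3). Up to an error of $2^{-\ell J}$, the input is a linear function, depending only on $A$, of the integer vector $(z,s,e,u)\in[-H,H]^m$.

Given $A$, the examples are thus i.i.d. from an $(m,H,2^{-\ell J})$-arithmetic distribution. The same is true of the examples flagged by $\tilde g$, unless flags have probability zero, in which case $\mathcal T'$ rejects. So $\mathcal T'$ now accepts with probability at most $p_0$.

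**Step 4: the distinguisher.** Make the replacement of Step 3 one example at a time. At some position $i$, the acceptance probability drops by at least $\eta/n'\ge\eta^2/(3Nn)$.

Given a challenge $(A,w)$, put $w$ at position $i$. Use LWE vectors with matrix $A$ at earlier positions and uniform vectors at later ones. Then draw the flags from $\tilde g$ and run $\mathcal T'$. All the other random variables are independent of the challenge, so they can be fixed without reducing the advantage. Only polynomially many of their digits are read, which gives a circuit of the stated size. ∎

## 4 PAC-BAYESIAN ANALYSIS WITH BOUNDED TIME

### 4.1 Overfitting Breaks LWE

Overfitting can be observed on a held-out sample, so it supplies a test for Lemma 2. The resulting reduction is unconditional.

**Theorem 3.** *Let $\mathcal D$ be $N$-smooth, let $\kappa,\ell,B,b$ be positive integers, and let $\delta\in(0,1)$. Put $J=\lceil(b+\log(dn))/\ell\rceil$, define $r,m,H$ by (2), and let $U=U(m,H,\delta/8)$. Suppose that a learner of size $T$, with outputs in $\mathcal F(B,b)$, satisfies*

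$$\Pr\big[\,|R_{\mathcal D}(f)-\widehat R_S(f)|>3BU\,\big]\ge\delta.$$

*Then a circuit of size $\mathrm{poly}(T,n,N,m,\ell,B,1/\delta)$ has advantage at least $\delta^2/(150Nn)$ on $\mathrm{LWE}(\kappa,\ell,r)$.*

*Proof.* The test receives two samples $S,S'$ of size $n$ and runs the learner on $S$. It computes $\Delta=|\widehat R_S(f)-\widehat R_{S'}(f)|$ to accuracy $B/n$, which takes polynomial size. This accuracy suffices to accept whenever $\Delta>\frac52BU$ and to reject whenever $\Delta\le\frac32BU$.

The losses lie in an interval of length $2B$. By Hoeffding's inequality, under any distribution, $\widehat R_{S'}(f)$ is within $BU/2$ of the true risk except with probability $\delta/8$.

Under $\mathcal D$, the test therefore accepts with probability at least $7\delta/8$. Since $2^{-\ell J}\le2^{-b}/(dn)$, Lemma 1 shows that it accepts with probability at most $\delta/4$ under any $(m,H,2^{-\ell J})$-arithmetic distribution. Apply Lemma 2 with $2n$ examples and $\eta=\delta/5$. ∎

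### 4.2 Bound for the Final Predictor

The complexity in Theorem 3 is $m\approx d+\kappa+db/\ell$, and security against size $T$ requires $\kappa\approx\ell\log T$. Balancing the last two terms of $m$ produces a square root.

**Theorem 4.** *Suppose Assumption Q holds. For all $c\ge1$ and $\varepsilon\in(0,1)$, there is $n_0$ such that the following holds for $n\ge n_0$, every $d$, and $N,B\le n^c$. If $\mathcal D$ is $N$-smooth, then any learner of size $T$ with outputs in $\bigcup_b\mathcal F(B,b)$ satisfies, with probability at least $1-n^{-c}$,*

$$|R_{\mathcal D}(f)-\widehat R_S(f)|\le B\,n^\varepsilon\sqrt{\frac{d+\sqrt{d\,b(f)\log T}}n}.$$

*For $T\le n^c$, Assumption P suffices.*

*Proof.* Constants may depend on $c$, $\varepsilon$ and $\varphi$. Fix $b$, and put $\tau=\log T$ and $\mu=\sqrt{db\tau}$. The gap never exceeds $2B$, so we may assume $d\le n$ and $\mu\le n$. This leaves at most $n^2$ values of $b$.

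Modify the learner to output $0$ unless $b(f)=b$. This increases its size at most polynomially. It is enough to prove the bound at this value of $b$ for the modified learner, with failure probability $\delta=n^{-c-2}$.

*Case $db\le\tau$.* Take $\Gamma=2^{-b}(dn)^{-1}I$. This shows that $\mathcal D$ itself is $(d,\,Ndn2^b,\,2^{-b}/(dn))$-arithmetic. Lemma 1 bounds the gap by $O(B\sqrt{db\ln n/n})$, and $db\le\mu$.

*Case $db>\tau$.* Apply Theorem 3 with

$$\ell=\big\lceil\sqrt{db/\tau}\big\rceil,\qquad\kappa=\lceil n^\varepsilon\mu\rceil.$$

Since $db/\ell\le\mu$, we have $r\le d+\mu(1+2\log n)$, and so $m=O(d+n^\varepsilon\mu)$. Also $\ln(mHn)=O(\ln n)$. For large $n$, it follows that $3U\le n^\varepsilon\sqrt{(d+\mu)/n}$.

Suppose that the bound fails with probability at least $\delta$. All parameters other than $T$ are polynomial in $n$, and $n\le T$. Theorem 3 thus gives a distinguisher whose size and inverse advantage are at most $2^{C\tau}$, for a constant $C$. Using $\ell\tau\le2\mu$ and $n^\varepsilon\mu\le\kappa\le2n^2$, we obtain for large $n$

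$$\ell\cdot C\tau\le2C\mu\le\tfrac12n^{\varepsilon/2}\mu\le\kappa^{1-\varepsilon/4}.$$

As $\kappa\ge n^\varepsilon$, this contradicts Assumption Q. If $T\le n^c$, then $2^{C\tau}\le\kappa^{Cc/\varepsilon}$, so it also contradicts Assumption P. ∎

The frequencies and the weights may be learned on the same data, jointly or in two stages.

### 4.3 The Square-Root KL-Bound

For a prior $p$, define $M_p=\ln\mathbb E_{\omega\sim p}\sqrt{2+\|\omega\|_\infty}$. For example, the Laplace kernel $e^{-\|x-x'\|_2}$ has the Cauchy prior

$$p_{\mathrm L}(\omega)=\Gamma\big(\tfrac{d+1}2\big)\,\big(\pi(1+\|\omega\|_2^2)\big)^{-(d+1)/2},\tag{4}$$

where $\Gamma(\cdot)$ is the gamma function. Its coordinates are standard Cauchy variables, so $M_{p_{\mathrm L}}\le\ln(\sqrt2\,(d+1))$.

**Theorem 5.** *Suppose Assumption Q holds. For all $c\ge1$ and $\varepsilon\in(0,1)$, there is $n_0$ such that the following holds for $n\ge n_0$, every $d$, every prior $p$, and every $N$-smooth $\mathcal D$ with $N\le n^c$. For any posterior rule $q=q_S$ of size $T$, with probability at least $1-n^{-c}$ over $S$,*

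$$\big|\mathcal L_{\mathcal D}(k_q)-\widehat{\mathcal L}_S(k_q)\big|\le\mathbb E_q|\widehat F-F|+\frac1n\le n^\varepsilon\sqrt{\frac{d+\sqrt{d\,(\mathrm{KL}(q\|p)+M_p)\log T}}n}.$$

*For $T\le n^c$, Assumption P suffices.*

*Proof.* The first inequality is (1). For the second, we may assume $d\le n$. Let

$$\Psi(b)=n^{\varepsilon/2}\sqrt{\big(d+\sqrt{db\log T}\big)/n},$$

which is increasing and concave in $b$.

Apply Theorem 4 with parameters $c+2$ and $\varepsilon/2$, with $\varphi(t)=t$ and $B=1$, to the two learners that output $\cos(\tilde\omega\cdot x)$ and $\sin(\tilde\omega\cdot x)$. They have size $O(T)$. Except with probability $2n^{-c-2}$ over $(S,\tilde\omega)$,

$$|\widehat F(\tilde\omega)-F(\tilde\omega)|\le2\Psi(b(\tilde\omega)).\tag{5}$$

By Markov's inequality, outside a set of samples of probability $n^{-c}$, (5) fails with conditional probability at most $1/n$. Fix such a sample and couple $\tilde\omega$ with $\omega\sim q$.

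When the coupling succeeds, $b(\tilde\omega)\le3\ln(2+\|\omega\|_\infty)$, and the values of $\widehat F-F$ at $\omega$ and $\tilde\omega$ differ by at most $2dN2^{-n}\le1/n$. Since $|\widehat F-F|\le2$ everywhere, Jensen's inequality gives

$$\mathbb E_q|\widehat F-F|\le2\Psi\big(3\,\mathbb E_q\ln(2+\|\omega\|_\infty)\big)+\tfrac5n.$$

The change of measure inequality $\mathbb E_qG\le\mathrm{KL}(q\|p)+\ln\mathbb E_pe^G$, with $G=\frac12\ln(2+\|\omega\|_\infty)$, bounds the argument of $\Psi$ by $6(\mathrm{KL}(q\|p)+M_p)$. The remaining factor $n^{\varepsilon/2}$ absorbs the constants and the terms of order $1/n$. ∎

In fixed dimension, the existence of a density is enough for the gap to vanish. The truncation argument is in the supplementary material.

**Corollary 6.** *Fix $d$, $\varepsilon\in(0,1)$, a prior with $M_p<\infty$, and any $\mathcal D$ whose inputs have a density. Consider posterior rules of sizes $T_n$ such that $(\mathrm{KL}(q_S\|p)+1)\log T_n\le n^{2-\varepsilon}$ with probability tending to one. Under Assumption Q, $\mathcal L_{\mathcal D}(k_{q_S})-\widehat{\mathcal L}_S(k_{q_S})\to0$ in probability. For polynomial $T_n$, Assumption P suffices.*

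## 5 OVERFITTING BY LATTICE REDUCTION

### 5.1 A Matching Posterior

Let $\mathcal D_0$ have uniform inputs on $[0,1)^d$ and independent uniform labels. Every kernel then has true alignment loss $1/2$.

Lattice reduction has been used for Diophantine approximation since Lenstra et al. (1982), and a quadratic number of bits is the familiar threshold for subset sum (Lagarias and Odlyzko, 1985). To keep the KL term small as well, we need a well-spread distribution of solutions. We obtain one by applying the rounding procedure of Babai (1986) to a random target.

**Theorem 7.** *There is an absolute constant $C$ with the following property. For $d\le n$ and $T\ge n^C$, some posterior rule of size $T$ satisfies, with probability at least $1-2^{-n}$ over $S\sim\mathcal D_0^n$,*

$$\widehat{\mathcal L}_S(k_q)\le0.01,\qquad\mathrm{KL}(q\|p_{\mathrm L})\le C\Big(n+\frac{n^2}{d\log T}\Big)\ln n.$$

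*On the same event, every $\omega$ in the support of $q$ satisfies $y_i\cos(\omega\cdot x_i)\ge0.995$ for all $i$, and $b(\omega)\le C\big(\frac nd+\frac{n^2}{d\log T}\big)\ln n$.*

The proof is in the supplementary material. Together, Theorem 5 and the classical bound give the complexity term

$$\mathcal K=\min\Big\{\mathrm{KL},\ d+\sqrt{d\,(\mathrm{KL}+M_p)\log T}\Big\}.$$

Under the hypotheses of Theorem 5, the gap vanishes when $\mathcal K\le n^{1-\varepsilon}$. Theorem 7 exhibits a gap of $0.49$ with $\mathcal K=O(n\ln n)$. Indeed, the first term of the minimum is of this order when $d\log T\ge n$, and the second is otherwise. The threshold is therefore sharp up to $n^\varepsilon$, for all $d\le n$ and $T\ge n^C$. The bound on $b(\omega)$ shows the same for Theorem 4, with $B=1$, the linear loss and $\log T\le n$.

A lattice assumption is also necessary. If a polynomial-time algorithm approximated shortest vectors in dimension $\nu$ within $2^{\nu^{1-\varepsilon}}$, the same proof would give a polynomial-size rule that overfits with $d=1$ and $\mathrm{KL}=O(n^{2-\varepsilon})$. The conclusion of Theorem 5 would then be false.

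### 5.2 The Cost of the Pseudo-Posterior

The pseudo-posterior $q^*$ of Letarte et al. minimizes $t\,\widehat{\mathcal L}_S(k_q)+\mathrm{KL}(q\|p)$. For large $t$ it overfits, so it must be expensive to sample, even on random one-dimensional data.

**Corollary 8.** *Suppose Assumption Q holds. Let $d=1$, $p=p_{\mathrm L}$ and $t\ge20Cn\ln n$, with $C$ from Theorem 7. For every $\varepsilon\in(0,1)$ and large $n$, if the rule $S\mapsto q^*$ has size $T$, then $\log T\ge n^{2-\varepsilon}/t$.*

*Proof.* Draw $S\sim\mathcal D_0^n$. Theorem 7, with a size exceeding $2^n$, gives with high probability a posterior whose objective is at most $0.01t+2Cn\ln n\le0.11t$. Hence $\widehat{\mathcal L}_S(k_{q^*})\le0.11$ and $\mathrm{KL}(q^*\|p)\le t$. The gap is then at least $0.39$, and Theorem 5 with parameter $\varepsilon/5$ gives $t\log T=\Omega(n^{2-4\varepsilon/5})$. ∎

For $t$ of order $n\ln n$, sampling thus requires size $2^{n^{1-o(1)}}$. The corollary does not cover the choice $t\asymp\sqrt n$ considered by Letarte et al.

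## 6 CONCLUSION & PERSPECTIVES

On smooth inputs and under lattice assumptions, the capacity of learned Fourier features depends on the time available to learn them. In fixed dimension and for the Laplace prior, the KL budget at which overfitting begins is $n^2/\log T$, up to subpolynomial factors. It moves from $n^2$ for polynomial-time learners to the classical value $n$ for exponential-time ones.

These results are asymptotic, and we do not claim better numerical certificates at ordinary bandwidths. Our lower bound locates the sample size at which a constant gap disappears, but leaves open the best rate beyond that point. Finally, Lemma 2 makes no reference to cosines. It could serve for other efficiently evaluated models whose capacity is small on arithmetic progressions.

## A Supplementary Material

### A.1 Mathematical Results

**Proof of Lemma 1.** Assign to each input $x$ a vector $a(x)$ as in the definition of an arithmetic distribution. If $\|\omega\|_\infty\le2^b$, then $\cos(\omega\cdot x+\theta_0)$ is within $1/n$ of $\cos(\theta\cdot a(x)+\theta_0)$, where $\theta=\Gamma^\top\omega\bmod2\pi$.

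Round the $m+1$ angles to a grid of spacing $1/(n(mH+1))$. This adds an error of at most $1/n$ and leaves $G\le(14mHn)^{m+1}$ functions, each bounded by one. Every $f\in\mathcal F(B,b)$ is thus uniformly within $2B/n$ of the class $\mathcal G$, defined as $B$ times the symmetric convex hull of these functions.

We now use standard Rademacher bounds (see Mohri et al., 2018). By Massart's lemma, $\mathcal G$ has Rademacher complexity at most $B\sqrt{2\ln(2G)/n}$. By symmetrization and contraction, each one-sided supremum of the gap over $\mathcal G$ has expectation at most twice this quantity. Changing one example changes such a supremum by at most $2B/n$. McDiarmid's inequality then gives, with probability at least $1-\delta$,

$$\sup_{f\in\mathcal F(B,b)}|R_{\mathcal P}(f)-\widehat R_S(f)|\le B\left(\frac4n+2\sqrt{\frac{2\ln(2G)}n}+\sqrt{\frac{2\ln(2/\delta)}n}\right).$$

Since $n\ge2$, we have $\ln(2G)\le11m\ln(mHn)$, and the right side is at most $B\,U(m,H,\delta)$. ∎

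**Proof of Corollary 6.** Fix $\eta\in(0,1/4)$. For an integer $N_0$, let $E$ be the set of points of $[-N_0,N_0)^d$ where the input density is at most $N_0$. Choose $N_0$ so that $E$ has probability at least $1-\eta$. The law $\mathcal D_1$ of an example conditioned on $x\in E$ is $N$-smooth for some constant $N$, with $h$ uniform on $[-N_0,N_0)^d$.

With probability tending to one, at most $2\eta n$ examples fall outside $E$. Condition on their positions and values, and fix the corresponding inputs of the circuit. The remaining $n_1\ge n/2$ examples are i.i.d. from $\mathcal D_1$, and the posterior is a rule of size $T_n$ on them.

Let $F_1$ and $\widehat F_1$ be the corresponding transforms. Theorem 5 with parameter $\varepsilon/8$ gives $\mathbb E_q|\widehat F_1-F_1|=O(n^{-\varepsilon/8})$ with probability tending to one. Moreover, $|F-F_1|\le2\eta$ and $|\widehat F-\widehat F_1|\le4\eta$ everywhere. By (1), the gap is at most $6\eta+o(1)$ with probability tending to one, and $\eta$ was arbitrary. ∎

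### A.2 Construction of the Overfitting Posterior

For a lattice $\Lambda$ of rank $\nu$, let $\lambda_i(\Lambda)$ denote its successive minima and $\Lambda^*$ its dual. We use two known results.

* **Transference** (Banaszczyk, 1993): $\lambda_\nu(\Lambda)\,\lambda_1(\Lambda^*)\le\nu$.
* **Block reduction** (Schnorr, 1987; Gama and Nguyen, 2008; with the exact solver of Micciancio and Voulgaris, 2013): for $2\le\beta\le\nu$, a deterministic algorithm approximates the shortest vector of a rational lattice within $\beta^{O(\nu/\beta)}$. Its running time is $2^{O(\beta)}$ times a polynomial in the input length.

The usual Korkine–Zolotarev procedure turns the second result into an algorithm for a short basis. At each step, one finds an approximately shortest primitive vector of the lattice projected orthogonally to the vectors already chosen, then lifts it and size-reduces it. Each projected lattice contains a nonzero vector of length at most $\lambda_\nu(\Lambda)$. All basis vectors therefore have length at most $\gamma\lambda_\nu(\Lambda)$, where $\gamma=\sqrt\nu\,\beta^{O(\nu/\beta)}$.

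**Proof of Theorem 7.** Put $\nu=n+d$ and $\rho=2^{-8}$. Let $\beta=\min\{\nu,\lfloor c_0\log T\rfloor\}$, for a small absolute constant $c_0$. When $T\ge n^C$ with $C$ large, we have $\beta\ge2$, and the reduction of a lattice described by $\mathrm{poly}(n)$ bits fits in size $T/2$. Moreover,

$$\ln\gamma=O\big((1+n/\log T)\ln n\big).$$

Let $K=\lceil\gamma\nu^2/\rho\rceil$, and let $R$ be the least power of two that is at least $(6K)^{\nu/d}$. Then

$$\ln R=O\Big(\frac nd\ln(n\gamma)\Big)=O\Big(\Big(\frac nd+\frac{n^2}{d\log T}\Big)\ln n\Big).\tag{6}$$

Let $X\in\mathbb R^{n\times d}$ have rows $x_i$. Let $\bar X$ be a binary truncation of $X$ with entrywise error at most $\rho/(2\nu R)$. Define

$$\Lambda=\{(a/R,\ \bar Xa+z):a\in\mathbb Z^d,\ z\in\mathbb Z^n\}.$$

Its determinant is $R^{-d}$, and its dual is

$$\Lambda^*=\{(R(u-\bar X^\top w),\ w):u\in\mathbb Z^d,\ w\in\mathbb Z^n\}.$$

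*The basis is short.* Suppose that a nonzero dual vector has length at most $K$. Since $R>K$, it has $w\ne0$. It also has $\|w\|_\infty\le K$, and $X^\top w$ is within $\ell_\infty$ distance $2K/R$ of $\mathbb Z^d$. For each fixed $w\ne0$, the vector $X^\top w$ is uniform modulo $\mathbb Z^d$. The probability that such a dual vector exists is therefore at most

$$(3K)^n(4K/R)^d\le2^{-n}.$$

Outside this event, transference shows that all computed basis vectors have length at most $\gamma\nu/K\le\rho/\nu$. If the computed basis fails this length condition, let $q$ be uniform on the unit cube.

*The posterior.* Otherwise, put $t_i=(1-y_i)/4$ and draw $\xi$ uniformly from

$$[-1,1]^d\times\prod_{i=1}^n[t_i-\rho,\ t_i+\rho].$$

Round the coordinates of $\xi$ in the computed basis to the nearest integers. This gives a lattice point $(a/R,\bar Xa+z)$ within distance $\rho$ of $\xi$. Draw $v$ uniformly from $[0,\rho/d]^d$, and let $q$ be the law of $\omega=2\pi(a+v)$.

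The coordinates being rounded are nonzero linear forms in $\xi$ whose coefficients are rationals of polynomial length. Polynomially many digits of $\xi$ therefore determine $a$, except with probability $1/n$. So the rule has size $T$.

*It fits the labels.* We have $\|a\|_\infty\le(1+\rho)R$ and $\|\omega\|_\infty\le7R$. With (6), this gives the bound on $b(\omega)$.

The target box, the rounding, the truncation of $X$ and the shift $v$ each contribute at most $\rho$ to the distance between $(a+v)\cdot x_i+z_i$ and $t_i$. Hence

$$y_i\cos(\omega\cdot x_i)\ge\cos(8\pi\rho)\ge0.995.$$

It follows that $|\widehat F(\omega)|^2\ge0.99$ on the support of $q$, and so $\widehat{\mathcal L}_S(k_q)\le0.01$.

*Its KL term is small.* The set of points that round to a given lattice point has volume $R^{-d}$, while the target box has volume $2^d(2\rho)^n$. Since $4\rho<1$, each value of $a$ can occur with only one $z$. Each value of $a$ thus has probability at most $R^{-d}(2\rho)^{-n}$, and the density of $q$ satisfies

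$$\ln q(\omega)\le-d\ln R+O(n+d\ln(2d)).$$

On the support of $q$ we have $1+\|\omega\|_2^2\le50dR^2$, so (4) gives

$$-\ln p_{\mathrm L}(\omega)\le(d+1)\ln R+O(d\ln(2d)).$$

Adding these inequalities and averaging over $q$ yields $\mathrm{KL}(q\|p_{\mathrm L})\le\ln R+O(n\ln n)$. Equation (6) completes the proof. ∎
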